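# Nearly Optimal Sparse Solutions of Random Constrained Optimization Problems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing $\|x\|_p^p$ subject to $\|Ax-b\|_q\le\sigma$ is NP-hard for $0\le p<1$, and the usual methods only guarantee a stationary point. We prove that the problem can be solved globally, to any fixed relative accuracy and in polynomial time, when $A\in\mathbb R^{m\times n}$ is a Gaussian matrix independent of $b$ and $n/m$ is large. This holds for all $0\le p<1$ and $1\le q\le\infty$, and more generally for constraints $Ax\in K$ with $K$ convex, under mild size conditions on $K$. The method makes one pass over the columns of $A$ and a bounded number of projections onto $K$. We also determine the number of nonzero entries of a sparsest solution up to a factor $1+o(1)$. Finally, we show that no feasible point is nearly optimal for two different exponents. In particular, the threshold $p^*$ below which $L_p$ minimization gives sparsest solutions tends to zero in probability.

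**MSC classification.** Primary: 90C26, 68Q87; secondary: 94A34.

## 1. Introduction

This paper concerns the constrained $L_p$-$L_q$ problem
$$\min_{x\in\mathbb R^n}\ \|x\|_p^p:=\sum_{i=1}^n|x_i|^p\quad\text{s.t.}\quad\|Ax-b\|_q\le\sigma,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $0\le p<1$ and $1\le q\le\infty$. For $p=0$ the objective is the number $\|x\|_0$ of nonzero entries. Our arguments use little about the norm in the constraint, so we treat the more general problem
$$\min_{x\in\mathbb R^n}\ \|x\|_p^p\quad\text{s.t.}\quad Ax\in K,\tag{1.2}$$
where $K\subseteq\mathbb R^m$ is closed and convex. Its solution set is denoted by $\mathrm{SOL}(p)$.

Problem (1.1) is NP-hard [10, 16]. When $b$ is close to the image of a sufficiently sparse vector, restricted isometry conditions show that minimizers approximate this vector [3, 9]. Without such conditions, the penalty methods of Chen, Lu and Pong [4] for $q=2$ and of Yang, Chen and Xiang [21] for $q=1$ give stationary points, with no bound on their optimality gap. For $q\in\{1,\infty\}$, Yang, Chen and Xiang also proved that $\bigcup_{0<p<1}\mathrm{SOL}(p)$ is finite, and that $\mathrm{SOL}(p)\subseteq\mathrm{SOL}(0)$ for all $p$ below some $p^*>0$. They asked for better estimates of $p^*$. Their work thus leads to two questions about typical matrices. Can an efficient method approach the global minimum? And can one exponent $p>0$ give sparsest solutions in all dimensions?

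The closest earlier result concerns $p=0$ and $q=2$. Venkataramanan, Sarkar and Tatikonda [20] proved that successive approximation in a wide Gaussian dictionary attains the Gaussian rate–distortion function, which is also the sphere-covering lower bound; see [18] for recent finite-length bounds. They suggested that successive refinement might be useful for general distortion measures. At fixed $n/m$, the same Euclidean problem was studied by the replica method in [15]. In that case the state of the algorithm reduces to one number, the norm of the residual, and the residual is the direction to follow. There is no such reduction for $q\ne2$ or for a general set $K$.

We answer both questions for wide Gaussian matrices and general convex constraints. Put
$$|y|:=\|y\|_2/\sqrt m\ \ (y\in\mathbb R^m),\qquad d_K(y):=\min_{z\in K}|y-z|,\qquad L:=\ln(n/m),\qquad N:=m/L.$$
We consider a sequence of instances with $m\to\infty$ that satisfies the following blanket assumptions for a fixed $\kappa\ge1$.

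- **(A1)** The entries of $A$ are independent standard Gaussians, $L\to\infty$ and $N/\ln m\to\infty$.
- **(A2)** $K$ is deterministic, closed and convex, $\kappa^{-1}\le d_K(0)\le\kappa$, and $\|y\|_1\le\kappa m$ for all $y\in K$.
- **(A3)** Whenever the exponent $0$ is involved, $K$ contains a cube $\bar y+[-\kappa^{-1},\kappa^{-1}]^m$ with a known center satisfying $|\bar y|\le\kappa$.

Appendix C verifies (A2) and (A3) for (1.1) with every $1\le q\le\infty$ and i.i.d. data, including data of infinite variance when $q<2$. Our main results are the following.

(i) For every $0\le p<1$ and $\epsilon>0$, a method using $O(mn+m^3)$ operations and $O(1)$ projections onto $K$ finds, with probability at least $1-\epsilon$, an exactly feasible point whose objective value is at most $1+\epsilon$ times the global minimum (Theorem 3.1).

(ii) The optimal value is asymptotically that of a stochastic control problem that does not involve $A$. With probability tending to one,
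$$\min\{\|x\|_0:Ax\in K\}=(1+o(1))\,\frac{\inf_{s>0}\ln\big(1/\mathbb P(sG\in K)\big)}{\ln(n/m)},$$
where $G$ is a standard Gaussian vector in $\mathbb R^m$ (Theorem 2.1).

(iii) No feasible point is nearly optimal for two different exponents. For each fixed $p>0$, every minimizer therefore has more nonzero entries than a sparsest solution by a constant factor, and $p^*\to0$ in probability (Theorem 2.2 and Corollary 2.1).

The main step converts an optimal solution, which may depend on all of $A$, into a sequential rule of nearly the same cost. We sort its entries by magnitude and group them into blocks. The first $j$ blocks are chosen among a limited number of possibilities, so their images under $A$ have small relative entropy. A transportation inequality then represents these images as fresh Gaussian noise plus a predictable drift. Such a drift can be produced by thresholding new columns. Because the blocks are sorted, a summation by parts shows that the resulting $L_p$ cost is essentially no larger.

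Several ingredients come from elsewhere. The link between entropy and drift is due to Föllmer (see [14]), and our coupling is Talagrand's [19]. Steering Gaussian increments by selection from random codebooks appears in [8, 17, 20]. Optimal sequential algorithms are known for certain random energy and spin glass models [1, 7], under conditions that rule out an overlap gap. Nested sampling for multistage optimization is used in [11, 13], and our final correction for $p=0$ follows the multiscale idea of Kim and Roche [12].

Note that $K$ must not depend on $A$. Our results therefore concern sparse representation of given data, and not the recovery of a planted vector. The constants in (i) also grow very quickly as $\epsilon\to0$.

Section 2 establishes (ii) and (iii) and gives an example. Section 3 describes the method and proves (i). Section 4 contains concluding remarks, and the appendices contain supporting proofs.

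**Notation and Preliminaries.** We normalize the objective and the optimal value by
$$F_p(x):=N^{p/2-1}\|x\|_p^p,\qquad \mathrm{OPT}_p:=\min\{F_p(x):Ax\in K\}.$$
Let $v_p$ be the smallest number with $\mathbb P(\mathrm{OPT}_p\le v_p)\ge1/m$. Then $\mathbb P(\mathrm{OPT}_p<v_p)\le1/m$.

We write $P_K$ for the Euclidean projection onto $K$, and $\|Z\|_{\mathbb E}:=(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$ in $\mathbb R^m$. The vector $x^{>k}$ is obtained from $x$ by setting its $k$ entries of largest magnitude to zero. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$ and the exponents.

We use three standard facts. First, Gaussian concentration and the volume of the $L_1$ ball give, for $u>0$,
$$\mathbb P(|G|\ge1+u)\le e^{-mu^2/2},\qquad\mathbb P(\|G\|_1\le um)\le(3u)^m.\tag{1.3}$$
Second, for $0<\omega\le1$, the unit sphere and ball of $\mathbb R^k$ have $\omega$-nets with at most $(3/\omega)^k$ points. If $k/N$ is bounded away from zero, then $\binom nk\le(en/k)^k$ gives
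$$\ln\Big[\binom nk(3L)^k\Big]\le(1+o(1))\,kL=(1+o(1))\,\frac kN\,m.\tag{1.4}$$
Third, if $w_1\ge\dots\ge w_\ell\ge0$ and $\sum_{i\le j}t_i\le j\delta$ for all $j$, then summation by parts gives
$$\sum_jw_jt_j\le\delta\sum_jw_j.\tag{1.5}$$

## 2. Properties of solutions of problem (1.2)

We begin with a priori bounds, which are proved in Appendix A.

**Lemma 2.1.** *Let $0\le p<1$ and $D\ge1$. There is $M=M(p,\kappa,D)\ge1$ such that, for large $m$, the following statements hold on an event $\mathcal E$ of probability at least $1-2e^{-m}$.*

(i) *$|Ax|\le8\lceil\|x\|_0/N\rceil^{1/2}\|x\|_2$ for all $x$.*

(ii) *For all $x$, all integers $k\ge1$ and all $0<r<1$,*
$$\|x^{>k}\|_2+|Ax^{>k}|\le18\sum_{j\ge0}\Big(\frac{F_r(x)}{k/N+j}\Big)^{1/r}.$$

(iii) *Every feasible $x$ with $F_p(x)\le D$ satisfies $\|x\|_2\le M$.*

The sequential rules mentioned in the introduction are defined as follows.

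**Definition 2.1 (Policy).** Let $G_1,\dots,G_\ell$ be independent standard Gaussian vectors in $\mathbb R^m$. A *policy* $\pi$ consists of numbers $s_1,\dots,s_\ell>0$ and square-integrable random vectors $U_1,\dots,U_\ell$. Each $U_j$ is a function of $G_{<j}:=(G_1,\dots,G_{j-1})$ and of a random seed independent of all the $G_i$. We set
$$X_j:=\sum_{i\le j}s_i(G_i+U_i),\qquad t_j:=\tfrac12\|U_j\|_{\mathbb E}^2,$$
$$J_p(\pi):=\sum_js_j^pt_j^{1-p/2},\qquad\mathrm{err}(\pi):=\big(\mathbb E\,d_K(X_\ell)^2\big)^{1/2}.$$
The policy has *size at most $B$* if $\ell$, all $s_j$ and all $t_j$ are at most $B$.

In Section 3, stage $j$ will be carried out with about $t_jN$ columns on average, all with the same coefficient. This explains the cost $J_p$.

Since $d_K$ is convex, $d_K(\mathbb EX_\ell)\le\mathrm{err}(\pi)$. Together with (A2) and Hölder's inequality, this gives
$$\kappa^{-1}-\mathrm{err}(\pi)\le\sum_js_j\|U_j\|_{\mathbb E}\le\sqrt2\,J_p(\pi)^{\frac1{2-p}}\Big(\sum_js_j^2\Big)^{\frac{1-p}{2-p}}.\tag{2.1}$$

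**Lemma 2.2.** *Let $Z_1,\dots,Z_\ell$ be random vectors in $\mathbb R^m$. Suppose that, for each $j$, the law of $(Z_1,\dots,Z_j)$ has finite relative entropy $m(h_1+\dots+h_j)$ with respect to the standard Gaussian law. Given $s_1,\dots,s_\ell>0$, there are a policy with these $s_j$ and a copy of $(Z_j)$ on the same probability space such that*
$$t_j\le h_j\quad\text{for all }j,\qquad\Big\|X_\ell-\sum_js_jZ_j\Big\|_{\mathbb E}^2\le2\sum_js_j^2h_j.$$

**Proof.** We use Talagrand's inequality in dimension one [19]. If $g$ is standard Gaussian, $T$ is nondecreasing, and the law of $T(g)$ has relative entropy $H$ with respect to that of $g$, then $\mathbb E(T(g)-g)^2\le2H$.

Generate the $m\ell$ coordinates of $(Z_1,\dots,Z_\ell)$ in order. Each is obtained from the corresponding coordinate of $(G_1,\dots,G_\ell)$ by the nondecreasing map onto its conditional law given the earlier coordinates. Then $Z_j$ is a function of $G_1,\dots,G_j$. The chain rule for relative entropy gives $\|Z_j-G_j\|_{\mathbb E}^2\le2h_j$.

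Put $U_j:=\mathbb E[Z_j-G_j\mid G_{<j}]$ and $W_j:=Z_j-G_j-U_j$. Then $\|U_j\|_{\mathbb E}^2+\|W_j\|_{\mathbb E}^2\le2h_j$. The $W_j$ are martingale differences, so $\|\sum_js_jW_j\|_{\mathbb E}^2=\sum_js_j^2\|W_j\|_{\mathbb E}^2$. Both claims follow. $\square$

The next proposition is the central step.

**Proposition 2.1.** *Let $p,D,M$ be as in Lemma 2.1 and let $0<\eta\le1/(2\kappa)$. There is $B=B(p,\kappa,D,\eta)$ such that the following holds for large $m$.*

*Suppose that a deterministic closed set $\mathcal X\subseteq\{F_p\le D\}$ contains a feasible point with probability at least $1/m$. Then there exist $x^\circ\in\mathcal X$, $0<\delta\le\eta$, numbers $z_1\ge\dots\ge z_\ell>0$, and a policy $\pi$ of size at most $B$ with $s_j=\sqrt\delta z_j$, such that*
$$\mathrm{err}(\pi)\le\eta,\qquad\sum_js_j^2\le M^2,$$
*and, for all $0\le r<1$ simultaneously,*
$$J_r(\pi)\le\Lambda_r(\pi)\le\delta\sum_jz_j^r\le(1+\eta)F_r(x^\circ)+\eta.\tag{2.2}$$
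*Here*
$$\Lambda_r(\pi):=\sum_j\Big[\big(1-\tfrac r2\big)z_j^rt_j+\tfrac r2z_j^{r-2}s_j^2\Big].$$

**Proof.** *Step 1: fixing the magnitudes.* Let $\delta_0:=(\eta/(8M))^2$ and $k:=\lceil\delta_0N\rceil$. Choose a constant $\ell_0$ so large that, on $\mathcal E$,
$$|Ax^{>k\ell_0}|\le\eta/4\quad\text{whenever }F_p(x)\le D.$$
For $p>0$ this is possible by Lemma 2.1(ii). For $p=0$ any $\ell_0\ge D/\delta_0$ works.

Sort the entries of $x$ by decreasing magnitude, and let $x^j$ be the restriction of $x$ to the $j$th block of $k$ entries. Call $(\|x^j\|_2)_{j\le\ell_0}$ the *profile* of $x$.

Cover $[0,M]^{\ell_0}$ by at most $(2ML)^{\ell_0}$ cubes of side $1/L$. By Lemma 2.1(iii), one cube has the following property. With probability at least $(2m)^{-1}(2ML)^{-\ell_0}=e^{-o(m)}$, the event $\mathcal E$ occurs and some feasible $x\in\mathcal X$ has its profile in this cube. Fix any $x^\circ\in\mathcal X$ with $\|x^\circ\|_2\le M$ whose profile $(s_j)$ lies in the cube. The $s_j$ are nonincreasing and $\sum_js_j^2\le M^2$.

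*Step 2: bounding the entropy.* Choose a $(1/L)$-net of the unit sphere in each $k$-dimensional coordinate subspace, and let $\mathcal W$ be the union of these nets. On the event of Step 1, there are $w_j\in\mathcal W$ supported in the respective blocks of $x$ with $\|x^j-s_jw_j\|_2\le(M+1)/L$. By Lemma 2.1(i),
$$d_K\Big(\sum_js_jAw_j\Big)\le\frac\eta4+\frac{8\ell_0(M+1)}L\le\frac\eta2.\tag{2.3}$$

Let $\mathcal E'$ be the event that some tuple in $\mathcal W^{\ell_0}$ with disjoint supports makes the left side of (2.3) at most $\eta/2$. Then $\mathbb P(\mathcal E')\ge e^{-o(m)}$. Condition on $\mathcal E'$, take the first such tuple in a fixed ordering, and put $Z_j:=Aw_j$.

For fixed unit vectors with disjoint supports, the images under $A$ are independent standard Gaussian vectors. A union bound therefore shows that the law of $(Z_1,\dots,Z_j)$ is at most $(\#\mathcal W)^j/\mathbb P(\mathcal E')$ times the standard Gaussian law. Hence its relative entropy is at most $j\delta m$, where, by (1.4),
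$$\delta:=\max\Big\{\frac kN,\ \frac{\ln\#\mathcal W-\ln\mathbb P(\mathcal E')}m\Big\}=(1+o(1))\frac kN\le2\delta_0.$$

*Step 3: constructing the policy.* Let $\ell$ be the number of positive $s_j$. It is nonzero by (2.3) and (A2). Apply Lemma 2.2 to $Z_1,\dots,Z_\ell$. We have
$$\sum_{i\le j}t_i\le\sum_{i\le j}h_i\le j\delta\qquad(j\le\ell),$$
so the policy has size at most $\max\{\ell_0,M\}$. By (1.5), $\sum_js_j^2h_j\le\delta M^2$. Thus $\mathrm{err}(\pi)\le\eta/2+M\sqrt{2\delta}\le\eta$.

*Step 4: comparing the costs.* Put $z_j:=s_j/\sqrt\delta$. The first inequality in (2.2) is the weighted arithmetic–geometric mean inequality. It holds for every policy with $\ell$ stages if the same $z_j$ are kept in $\Lambda_r$. The second inequality follows from (1.5) with $w_j=z_j^r$, since $z_j^{r-2}s_j^2=\delta z_j^r$.

For the third, let $2\le j\le\ell$. Every entry in block $j-1$ of $x^\circ$ has magnitude at least $s_j/\sqrt k>0$. This block therefore contributes at least
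$$(k/N)^{1-r/2}s_j^r\ge\delta z_j^r/(1+\eta)$$
to $F_r(x^\circ)$. The remaining term satisfies $\delta z_1^r=\delta^{1-r/2}s_1^r\le M\sqrt\delta\le\eta$. $\square$

Conversely, a policy yields a feasible point. The following proposition is proved constructively in Section 3, without using the theorems of the present section.

**Proposition 2.2.** *Let $0\le p<1$.*

(i) *For large $m$, $v_p\le C$.*

(ii) *For $D\ge1$ and $0<\epsilon<1$, there is $\eta=\eta(p,\kappa,D,\epsilon)>0$ with the following property. For every fixed $B$ and all large $m$, if a policy $\pi$ of size at most $B$ satisfies $J_p(\pi)\le D$ and $\mathrm{err}(\pi)\le\eta$, then*
$$\mathbb P\big(\mathrm{OPT}_p\le J_p(\pi)+\epsilon\big)\ge1-\epsilon.$$
*In particular, $J_p(\pi)\ge v_p-\epsilon$.*

It is essential that $\eta$ does not depend on $B$ here, because $B$ depends on $\eta$ in Proposition 2.1.

**Theorem 2.1.** *The following statements hold.*

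(i) *Let $0\le p<1$. Then $c\le v_p\le C$ for large $m$, and $\mathrm{OPT}_p-v_p\to0$ in probability. Moreover, for every $\epsilon>0$ there are $\eta>0$ and $B$ such that, for large $m$,*
$$\big|v_p-\inf\{J_p(\pi):\pi\text{ has size at most }B,\ \mathrm{err}(\pi)\le\eta\}\big|\le\epsilon.$$

(ii) *We have $v_0=\Gamma+o(1)$, where $\Gamma:=\inf_{s>0}\Gamma_s$ and $\Gamma_s:=-\frac1m\ln\mathbb P(sG\in K)$.*

**Proof.** *Statement (i).* By Proposition 2.2(i), we can fix a constant $D\ge v_p+1$. Let $0<\epsilon<1$. Take $\eta\le\min\{\epsilon/(D+1),1/(2\kappa)\}$ small enough for Proposition 2.2(ii).

Proposition 2.1 with $\mathcal X=\{F_p\le v_p\}$ gives a policy of size at most some $B$ with
$$J_p(\pi)\le v_p+\epsilon,\qquad\mathrm{err}(\pi)\le\eta,\qquad\sum_js_j^2\le M^2.\tag{2.4}$$
By (2.1), $J_p(\pi)$ is bounded below by a positive constant independent of $\epsilon$. Taking $\epsilon$ small gives $v_p\ge c$.

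By Proposition 2.2(ii) and the definition of $v_p$, we have $v_p\le\mathrm{OPT}_p\le v_p+2\epsilon$ with probability at least $1-\epsilon-1/m$. This proves the convergence. The last claim follows from (2.4) and the final assertion of Proposition 2.2(ii).

*Statement (ii).* We first bound $v_0$ from above. Integrating the Gaussian density over the cube in (A3) gives $\Gamma\le\Gamma_1\le C$. Let $0<\epsilon<1$ and choose $s$ with $\Gamma_s\le\Gamma+\epsilon$. By (A2) and (1.3), $\mathbb P(sG\in K)\le(3\kappa/s)^m$, so $s\le C$.

Let $Z_1,\dots,Z_\ell$ be independent standard Gaussian vectors conditioned on the event $s\ell^{-1/2}\sum_jZ_j\in K$. Their joint law has relative entropy $m\Gamma_s$. Lemma 2.2 with $s_j=s/\sqrt\ell$ gives a policy with
$$J_0(\pi)\le\Gamma_s,\qquad\mathrm{err}(\pi)^2\le2s^2\Gamma_s/\ell.$$
For a sufficiently large constant $\ell$, Proposition 2.2(ii) yields $v_0\le\Gamma+2\epsilon$.

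For the lower bound, let $k:=v_0N$, which is an integer. With probability at least $1/(2m)$, the event $\mathcal E$ occurs and there is a feasible $x$ with $\|x\|_0\le k$ and $\|x\|_2\le M$. Take an $(M/L)$-net of the ball of radius $M$ in each $k$-dimensional coordinate subspace. By (1.4), Lemma 2.1(i) and a union bound, some net point, of norm $s$, satisfies
$$\mathbb P\big(d_K(sG)\le\omega\big)\ge e^{-(v_0+o(1))m},\qquad\omega:=C/L.\tag{2.5}$$
This event forces $s|G|\ge1/(2\kappa)$, so (1.3) gives $s\ge c$.

On the event in (2.5), round each entry of $sG-P_K(sG)$ toward zero to a multiple of $\sqrt\omega$, and call the result $e$. Then $|e|\le\omega$, and $e/\sqrt\omega$ is an integer vector of $L_1$ norm at most $\omega m$. There are $e^{o(m)}$ such vectors. With $\beta:=\kappa\sqrt\omega$, assumption (A3) and convexity give
$$sG-e\in K+[-\sqrt\omega,\sqrt\omega]^m\subseteq(1+\beta)K-\beta\bar y.$$
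Fix a most likely value of $e$ and put $h:=(\beta\bar y-e)/s$. Then $|h|=o(1)$ and
$$\mathbb P\Big(\frac s{1+\beta}(G+h)\in K\Big)\ge e^{-(v_0+o(1))m}.$$
For every Borel set $\mathcal D$ and $0<\theta<1$, Hölder's inequality applied to the Gaussian likelihood ratio gives
$$\mathbb P(G+h\in\mathcal D)\le\mathbb P(G\in\mathcal D)^{1-\theta}e^{m|h|^2/(2\theta)}.$$
Hence $(1-\theta)\Gamma\le v_0+o(1)$ for every fixed $\theta$. This proves (ii). $\square$

We now compare different exponents. The proof uses the fact that one policy satisfies (2.2) for all $r$.

**Theorem 2.2.** *Let $0\le p<p'<1$. There is $c_0=c_0(p,p',\kappa)>0$ such that, for large $m$ and with probability at least $1-1/m$, no feasible $x$ satisfies both*
$$F_p(x)\le v_p+c_0\qquad\text{and}\qquad F_{p'}(x)\le v_{p'}+c_0.$$

**Proof.** Let $h>0$ be small. Suppose that, for arbitrarily large $m$, the set
$$\mathcal X:=\{x:F_r(x)\le v_r+h^2\text{ for }r=p,p'\}$$
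contains a feasible point with probability at least $1/m$. We derive a contradiction, so that $c_0=h^2$ works. The constants $c$ and $C$ below, and those in the $O(\cdot)$ terms, do not depend on $h$.

Fix a constant $D\ge\max\{v_p,v_{p'}\}+1$. Choose $\eta\le\min\{h^2/(D+1),1/(2\kappa)\}$ small enough for Proposition 2.2(ii) with $\epsilon=h^2$ and both exponents. Proposition 2.1 gives a policy $\pi$ with
$$J_r(\pi)\le\Lambda_r(\pi)\le\delta\sum_jz_j^r\le v_r+2h^2\qquad(r=p,p').\tag{2.6}$$
By (2.1), we also have $\|X_j\|_{\mathbb E}\le C$ for all $j$, and $J_{p'}(\pi)\ge c$.

Fix $r\in\{p,p'\}$ and $\theta\in\{-h,h\}$. Put
$$\chi_j:=\min\{1,z_j\},\qquad\beta_j:=\theta\chi_jz_j^{-r},\qquad a_j:=\prod_{i>j}(1-\beta_is_i^2).$$
Then $|\beta_j|\le h$ and $z_j^r\beta_j^2\le h^2$, and $a_j>0$ for small $h$. Define a policy $\pi'$ by
$$s_j':=a_js_j,\qquad U_j':=U_j+\beta_js_jX_{j-1}.$$
Since $s_j'(G_j+U_j')=a_jX_j-a_{j-1}X_{j-1}$ and $a_\ell=1$, both policies end at the same point $X_\ell$. Thus $\mathrm{err}(\pi')\le\eta$. The size of $\pi'$ is bounded independently of $m$.

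Let $\gamma_j:=\frac1m\mathbb E\langle U_j,X_{j-1}\rangle$. Then
$$t_j'=t_j+\beta_js_j\gamma_j+\tfrac12\beta_j^2s_j^2\|X_{j-1}\|_{\mathbb E}^2,\qquad a_j^2=1-2\sum_{i>j}\beta_is_i^2+O(h^2).$$
Keeping the same $z_j$ in $\Lambda_r$ and using (2.6), we obtain
$$\Lambda_r(\pi')=\Lambda_r(\pi)+\theta\big[(1-\tfrac r2)Q-r\Theta_r\big]+O(h^2),\tag{2.7}$$
where
$$Q:=\sum_j\chi_js_j\gamma_j,\qquad\Theta_r:=\delta\sum_{i<j}\chi_js_j^2\,(z_i/z_j)^r.$$

Choose the sign of $\theta$ so that the linear term in (2.7) is nonpositive. For small $h$ we then have $J_r(\pi')\le\Lambda_r(\pi')\le D$. Proposition 2.2(ii) gives $J_r(\pi')\ge v_r-h^2$. Comparing this with (2.6) and (2.7) yields
$$\Big|Q-\frac{2r}{2-r}\Theta_r\Big|\le Ch\qquad(r=p,p').$$
The number $Q$ does not depend on $r$. Since the $z_j$ are nonincreasing, $\Theta_{p'}\ge\Theta_p\ge\Theta_0$. Since $2r/(2-r)$ is strictly increasing, subtracting the two estimates gives
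$$\Theta_0\le Ch.\tag{2.8}$$

It remains to bound $\Theta_0$ from below. We know that
$$\delta\sum_jz_j^{p'}\ge c,\qquad\delta\sum_jz_j^p\le C,\qquad\delta\sum_jz_j^2\le M^2.$$
The terms with $z_j<\zeta$ contribute at most $C\zeta^{p'-p}$ to the first sum. Fix a constant $\zeta\in(0,1]$ that makes this at most $c/2$, and let $j_0$ be the number of indices with $z_j\ge\zeta$. Hölder's inequality gives $c/2\le(j_0\delta)^{1-p'/2}M^{p'}$, so $j_0\delta$ is bounded below by a positive constant. As $\delta\le h^2$, so is
$$\Theta_0\ge\tfrac12\zeta^3\,(j_0\delta)(j_0\delta-\delta).$$
This contradicts (2.8) for small $h$. $\square$

**Corollary 2.1.** *The following statements hold.*

(i) *For each $0<p<1$ there is $c>0$ such that, with probability tending to one, every $x\in\mathrm{SOL}(p)$ satisfies $\|x\|_0\ge(1+c)\min\{\|y\|_0:Ay\in K\}$.*

(ii) *The largest $p^*\in[0,1]$ such that $\mathrm{SOL}(p)\subseteq\mathrm{SOL}(0)$ for all $p\in(0,p^*)$ tends to zero in probability.*

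(iii) *The cardinality of $\bigcup_{0<p<1}\mathrm{SOL}(p)$ tends to infinity in probability.*

**Proof.** Apply Theorem 2.2 to the exponents $0$ and $p$. By Theorem 2.1(i), with probability tending to one every $x\in\mathrm{SOL}(p)$ has $F_0(x)>v_0+c_0\ge\mathrm{OPT}_0+c_0/2$, and $\mathrm{OPT}_0\le C$. This gives (i), and (ii) follows because $p$ is arbitrary. In the same way, the solution sets for any fixed finite family of exponents are pairwise disjoint with probability tending to one. This gives (iii). $\square$

**Remark 2.1 (What a fixed small exponent does achieve).** Let $k$ be the number of nonzero entries of a sparsest solution. With probability tending to one, $c\le k/N\le C$ and this solution has Euclidean norm at most $C$, where the constants depend only on $\kappa$. By Hölder's inequality, every $x\in\mathrm{SOL}(p)$ then satisfies $F_p(x)\le(1+Cp)k/N$. Lemma 2.1(ii) gives
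$$\big|Ax^{>\lceil(1+\epsilon)k\rceil}\big|\le18\sum_{j\ge0}\Big(\frac{1+Cp}{1+\epsilon+cj}\Big)^{1/p}.$$
The right side is below $\epsilon$ once $p\le p(\epsilon,\kappa)$. Thus an exponent independent of the dimension gives, after truncation, a nearly sparsest and nearly feasible vector. Corollary 2.1 shows that exact equivalence fails for every such exponent.

We end the section with an example.

**Example 2.1.** Consider (1.1) with $p=0$, $b=(1,\dots,1)^\top$ and $\sigma=\sigma_0m^{1/q}$, where $0<\sigma_0<1$. A sparsest solution has $(\Gamma+o(1))N$ nonzero entries.

**For $1\le q<\infty$,** Chernoff's bound and Cramér's theorem give
$$\lim_{m\to\infty}\Gamma=\inf_{s>0}\ \sup_{\theta\ge0}\Big\{-\theta\sigma_0^q-\ln\mathbb E\,e^{-\theta|sg-1|^q}\Big\},\qquad g\sim\mathcal N(0,1).$$
For $q=2$ the value is $\ln(1/\sigma_0)$, attained at $s^2=1-\sigma_0^2$ and $\theta=1/(2\sigma_0^2)$. This agrees with the rate in [20].

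**For $q=\infty$,** the probability factorizes. With $\Phi$ the standard normal distribution function,
$$\Gamma=-\ln\Big[\Phi\Big(\frac{1+\sigma_0}s\Big)-\Phi\Big(\frac{1-\sigma_0}s\Big)\Big],\qquad s^2=\frac{2\sigma_0}{\ln\frac{1+\sigma_0}{1-\sigma_0}}.$$
For $\sigma_0=1/2$, about $1.42\,m/\ln(n/m)$ columns are necessary and sufficient.

## 3. A one-pass method

In this section we construct the method and prove Proposition 2.2. We count operations in real arithmetic, with unit cost for a real power or a Gaussian sample. The columns of $A$ are read in order, each at most once. For the analysis we extend them to an infinite i.i.d. sequence, and we check later that only $o(n)$ of them are needed.

Let $\lambda:=\sqrt{2L}$. To *select $k$ columns along* $w$, where $\|w\|_2=1$, we read new columns until $k$ of them satisfy $\langle a,w\rangle\ge\lambda$. The sum of these $k$ columns has the form
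$$\Xi w+\sqrt k\,G^\perp.$$
Conditionally on the past, $G^\perp$ is a standard Gaussian vector in $w^\perp$ and is independent of $\Xi$. The usual bounds on Mills' ratio give
$$\Xi\ge k\lambda,\qquad\mathbb E\,\Xi\le k(\lambda+1/\lambda),\qquad\mathbb E[\text{number of columns read}]\le Ck\sqrt L\,n/m.\tag{3.1}$$
We use this operation in two ways.

- A **drift step** with input $(s,u)$ selects $k=\lfloor N|u|^2/2\rfloor+1$ columns along $w=u/\|u\|_2$, with $w$ arbitrary if $u=0$. It gives each the coefficient $s/\sqrt k$. It returns $G:=G^\perp+\zeta w$, where $\zeta$ is a new standard Gaussian variable.
- An **exact step** with input $(e,k)$ does nothing if $e=0$. Otherwise it selects $k$ columns along $e/\|e\|_2$ and gives each the coefficient $\|e\|_2/\Xi$. It changes $Ax$ by
$$e+\tau G^\perp,\qquad\text{where }0\le\tau\le|e|\sqrt{N/(2k)}.\tag{3.2}$$

To *execute* a policy, we start from $x=0$ and take drift steps with inputs $(s_j,U_j)$ for $j=1,\dots,\ell$. The vector returned at stage $j$ serves as $G_j$. It is standard Gaussian and independent of the past and of the seed, as Definition 2.1 requires.

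**Lemma 3.1.** *Executing a policy of bounded size selects $O(N)$ columns in expectation and produces $x$ with*
$$\mathbb E|Ax-X_\ell|=o(1),\qquad\mathbb EF_p(x)\le J_p(\pi)+o(1).$$

**Proof.** A drift step changes $Ax$ by
$$s(G+u)+s\big(\Xi/\sqrt k-\|u\|_2-\zeta\big)w.$$
The choice of $k$ gives $0\le\sqrt k\lambda-\|u\|_2\le\lambda$. By (3.1), the norm $|\cdot|$ of the second term has conditional mean at most $Cs(N^{-1/2}+|u|/L)$.

The step adds $s^p(k/N)^{1-p/2}$ to $F_p(x)$. At stage $j$ we have $\mathbb E\,k/N\le t_j+1/N$. Jensen's inequality and summation over the stages complete the proof. $\square$

The next lemma removes a small infeasibility at small cost. Its proof, with the two procedures, is in Appendix B.

**Lemma 3.2.** *Let $e\in\mathbb R^m$ be determined by the past. There are procedures that construct $x'$ supported on unread columns and have the following properties, conditionally on the past and for large $m$.*

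(i) *Let $0<p<1$. With probability at least $1/2$, $Ax'=e$ and $F_p(x')\le C|e|^p$. The procedure selects $O(N\ln L)$ columns and solves one linear system with $4m$ further columns.*

(ii) *Let $a>0$. The procedure selects at most $CN|e|/a+C\ln m$ columns in expectation. If $|e|/a\le\sqrt m$, then with probability at least $1/2$,*
$$\|Ax'-e\|_\infty\le a\qquad\text{and}\qquad F_0(x')\le C|e|/a+C(\ln m)/N.$$

It remains to find a good policy. A policy consists of functions of many variables, so it cannot be tabulated. However, for fixed $s_j$, projected gradient iterates in the space of policies are described by a bounded number of scalars. These scalars can be enumerated.

**Lemma 3.3.** *Fix $0\le p<1$, $B\ge1$ and $\eta>0$. Let $K$ be closed and convex with $d_K(0)\le\kappa$. There is an explicit finite list of policies with the following properties.*

(i) *The length of the list and the sizes of its policies are bounded in terms of $(p,\kappa,B,\eta)$. So is the number of calls to $P_K$, Gaussian vectors and vector operations needed to evaluate any $U_j$.*

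(ii) *If some policy $\pi^*$ of size at most $B$ has $\mathrm{err}(\pi^*)\le\eta$, then the list contains $\hat\pi$ with $\mathrm{err}(\hat\pi)\le3\eta$ and $J_p(\hat\pi)\le J_p(\pi^*)+\eta$.*

**Proof.** Write $\pi^*=(s_j,U_j^*)_{j\le\ell}$. By convexity, averaging the $U_j^*$ over the seed increases neither the $t_j$ nor the error. So we may assume that there is no seed.

Keep the $s_j$ fixed. Consider the Hilbert space of tuples $U=(U_j)$ in which $U_j$ is a function of $G_{<j}$, with squared norm $\sum_j\|U_j\|_{\mathbb E}^2$. Let $R(y):=y-P_K(y)$. This map is nonexpansive and satisfies $|R(y)|\le|y|+\kappa$. The function $f(U):=\frac12\mathbb E\,d_K(X_\ell)^2$ is convex, with
$$\nabla_jf(U)=s_j\,\mathbb E[R(X_\ell)\mid G_{<j}].$$
Its gradient is Lipschitz with constant $\sum_js_j^2\le B^3$.

Apply the projected gradient method on the product of the balls $\|U_j\|_{\mathbb E}\le\|U_j^*\|_{\mathbb E}$, starting from $U^0=0$. Projection onto such a ball is multiplication by a number. Hence
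$$U_j^{i+1}=\alpha_{ij}\Big(U_j^i-B^{-3}s_j\,\mathbb E[R(X_\ell^i)\mid G_{<j}]\Big)\tag{3.3}$$
with *deterministic* $\alpha_{ij}\in[0,1]$.

If the gradient is $\Lambda$-Lipschitz, then $I$ steps of length $1/\Lambda$ leave an optimality gap of at most $\Lambda d^2/(2I)$, where $d$ is the initial distance to a minimizer. This is [2, Theorem 3.1], whose proof holds in any Hilbert space. Here $d^2\le2B^2$. For $I:=\lceil B^5/\eta^2\rceil$, the policy $(s_j,U_j^I)$ therefore has error at most $2\eta$. Its cost is at most $J_p(\pi^*)$.

We now define the list. Let $\omega>0$ be the reciprocal of a large integer, and let $S:=\omega^{-2}$. There is one entry for each choice of $\ell\le B$ and of numbers $\hat s_j\in(0,B+1]$ and $\hat\alpha_{ij}\in[0,1]$ in $\omega\mathbb Z$, where $0\le i<I$ and $j\le\ell$. Put $\hat U^0_j:=0$. To evaluate $\hat U_j^{i+1}$ at a history $g_{<j}$, complete this history with new Gaussian vectors in $S$ independent ways $g^1,\dots,g^S$, and return
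$$\hat\alpha_{ij}\bigg(\hat U_j^i(g_{<j})-\frac{\hat s_j}{B^3S}\sum_{\nu=1}^SR\Big(\sum_{l=1}^\ell\hat s_l\big(g_l^\nu+\hat U_l^i(g^\nu_{<l})\big)\Big)\bigg).\tag{3.4}$$
Each recursive call uses new randomness, which is part of the seed. The entry of the list is the policy $(\hat s_j,\hat U_j^I)$. The recursion has bounded depth and branching, and $|R(y)|\le|y|+\kappa$. This proves (i).

For (ii), take the entry whose parameters are within $\omega$ of the $s_j$ and $\alpha_{ij}$. Put $\Delta_i:=\max_j\|\hat U_j^i-U_j^i\|_{\mathbb E}$. In the rest of the proof, $C$ may depend on $B$.

When $g_{<j}=G_{<j}$, each completed history is a standard Gaussian sequence. Replacing all hatted quantities in (3.4) by exact ones therefore changes it by at most $C(\Delta_i+\omega)$ in $\|\cdot\|_{\mathbb E}$. After this replacement, the $S$ summands are conditionally i.i.d. given $G_{<j}$. They have the conditional mean in (3.3) and second moments at most $C$. Their average thus differs from that mean by at most $CS^{-1/2}=C\omega$ in $\|\cdot\|_{\mathbb E}$.

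It follows that $\Delta_0=0$ and $\Delta_{i+1}\le C(\Delta_i+\omega)$. Hence $\Delta_I\to0$ as $\omega\to0$, uniformly in $m$ and $K$. For small $\omega$, the error and the cost of this entry are within $\eta$ of those of $(s_j,U_j^I)$. $\square$

The method combines the three lemmas.

---

**Algorithm 1.** A one-pass method for solving (1.2) with $0\le p<1$

**Input:** $A$, $p$, the map $P_K$, the center $\bar y$ if $p=0$, and parameters $B'\ge1$, $\eta>0$, $\beta\in(0,1)$, $T\in\mathbb N$.

Set $K':=K$ if $p>0$, and $K':=(1-\beta)K+\beta\bar y$ if $p=0$. Form the list of Lemma 3.3 for $(K',B',\eta)$.

**For** each policy in the list, **repeat** the following $T$ times, stopping if the columns run out.

- **Step 1.** Execute the policy on unread columns to obtain $x$.
- **Step 2.** Put $e:=P_{K'}(Ax)-Ax$. Compute $x'$ by Lemma 3.2(i) if $p>0$, and by Lemma 3.2(ii) with $a=\beta/\kappa$ if $p=0$.
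- **Step 3.** If $A(x+x')\in K$, record $x+x'$.

**Output:** a recorded vector with the smallest objective value.

---

A projection onto $K'$, or the test in Step 3, needs one call to $P_K$. For $p=0$, (A3) and convexity give $K'+[-a,a]^m\subseteq K$. Thus a successful Step 2 always yields a feasible point.

For fixed parameters there are $O(1)$ trials, and $\mathbb E|e|=O(1)$ in each. By Lemmas 3.1 and 3.2, the expected number of selected columns is $O(N\ln L)$. By (3.1), the expected number of columns read is
$$O\big(n\ln L/\sqrt L+m\big)=o(n).\tag{3.5}$$
The columns therefore run out with probability $o(1)$.

**Proof of Proposition 2.2.** *Statement (i).* Apply Lemma 3.2(i) with $e=P_K(0)$ if $p>0$. Apply Lemma 3.2(ii) with $e=\bar y$ and $a=1/\kappa$ if $p=0$. As in (3.5), there are enough columns with probability $1-o(1)$. Hence $\mathrm{OPT}_p\le C$ with probability at least $1/2-o(1)$.

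*Statement (ii).* We show that Algorithm 1 finds the required point. Write $J:=J_p(\pi)$ and $\epsilon':=\epsilon/5$, and require $\eta\le\min\{\epsilon',1/(2\kappa)\}$.

If $p=0$, we first adapt $\pi$ to $K'$. Put $V:=\sum_js_j^2$. By (2.1), $V\ge1/(8\kappa^2D)$. The policy
$$s_j':=(1-\beta)s_j,\qquad U_j':=U_j+\frac{\beta s_j}{(1-\beta)V}\,\bar y$$
ends at $(1-\beta)X_\ell+\beta\bar y$, so its error with respect to $K'$ is at most $\eta$. Its cost $J'$ satisfies
$$\sqrt{2J'}\le\sqrt{2J}+\frac{\beta\kappa}{(1-\beta)\sqrt V}.$$
Choose $\beta=\beta(\kappa,D,\epsilon)$ so small that $J'\le J+\epsilon'$.

For every $p$, take $B':=B+D+1$. Since $d_{K'}(0)\le\kappa$, Lemma 3.3 applies. The list contains a policy with cost at most $J+2\epsilon'$ and error at most $3\eta$ with respect to $K'$. By Lemma 3.1, a trial with this policy satisfies, for large $m$,
$$\mathbb EF_p(x)\le J+3\epsilon',\qquad\mathbb E|e|\le4\eta.$$

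Let $\mu:=\epsilon'/(2D+2)$. By Markov's inequality, $F_p(x)\le J+4\epsilon'$ has probability at least $2\mu$, and $|e|>4\eta/\mu$ has probability at most $\mu$. Now choose $\eta$ so small that, for large $m$, the cost bound in Lemma 3.2 is at most $\epsilon'$ whenever $|e|\le4\eta/\mu$. This choice does not depend on $B$.

Each such trial then records a point with $F_p\le J+\epsilon$ with probability at least $\mu/2$. The trials are independent. Taking $T:=\lceil(2/\mu)\ln(2/\epsilon)\rceil$ and using (3.5), we obtain success probability at least $1-\epsilon$ for large $m$. $\square$

We can now state the main result.

**Theorem 3.1.** *Let $0\le p<1$ and $0<\epsilon<1$. The parameters of Algorithm 1 can be chosen, depending only on $(p,\kappa,\epsilon)$, so that the following statements hold for all large $m$.*

(i) *The algorithm makes one pass over the columns of $A$. It uses $O(1)$ projections onto $K$ and $O(mn+m^3)$ further operations. For $p=0$, $O(mn)$ operations suffice.*

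(ii) *With probability at least $1-\epsilon$, it outputs $\hat x$ such that*
$$A\hat x\in K\qquad\text{and}\qquad\|\hat x\|_p^p\le(1+\epsilon)\min\{\|x\|_p^p:Ax\in K\}.$$

**Proof.** *Statement (i).* Reading and testing a column costs $O(m)$ operations. By Lemma 3.3(i), all policy evaluations together need $O(1)$ projections and $O(m)$ further operations. The term $m^3$ comes only from the linear systems in Lemma 3.2(i).

*Statement (ii).* By Theorem 2.1(i), $v_p\ge c$, and we may assume $c\le1$. Let $\epsilon_1:=c\epsilon/2$ and fix a constant $D\ge v_p+1$. Take $\eta$ from Proposition 2.2(ii) for $(D,\epsilon_1)$.

As in (2.4), there is a policy with $J_p(\pi)\le v_p+\epsilon_1$ and error at most $\eta$, whose size is bounded in terms of $(p,\kappa,\epsilon)$. By the proof of Proposition 2.2(ii), Algorithm 1 outputs a feasible $\hat x$ with
$$F_p(\hat x)\le v_p+2\epsilon_1\le(1+\epsilon)v_p$$
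with probability at least $1-\epsilon/2$. Finally, $\mathrm{OPT}_p\ge v_p$ with probability at least $1-1/m$. $\square$

**Remark 3.1 (Comments on Theorem 3.1).** The theorem holds along every sequence satisfying (A1)–(A3), with the same parameters. By a subsequence argument, there is therefore $C_1=C_1(p,\kappa,\epsilon)$ such that its conclusion holds whenever $m\ge C_1$, $n\ge C_1m$ and $N\ge C_1\ln m$. For a fixed accuracy, a large constant aspect ratio is enough.

## 4. Concluding remarks

For a wide Gaussian matrix and an independent convex constraint, sequential selection of columns does asymptotically as well as exhaustive search, for every exponent $0\le p<1$. This gives a polynomial-time method with a global optimality guarantee for the constrained $L_p$-$L_q$ problem (Theorem 3.1) and the size of a sparsest solution (Theorem 2.1). It also shows that different exponents have different near-minimizers, so the equivalence threshold $p^*$ of [21] tends to zero on these instances (Theorem 2.2 and Corollary 2.1).

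Algorithm 1 enumerates a very long list and is not intended for practical use as it stands. We do not know whether the dependence on $1/\epsilon$ can be made polynomial, or whether arbitrary accuracy is achievable at a fixed ratio $n/m$. The rate at which $p^*$ tends to zero is also left open.

## Appendix A. Proof of Lemma 2.1

*Statement (i).* Take a $\frac12$-net of the unit sphere in every coordinate subspace of dimension $\lceil N\rceil$. By (1.4), these nets contain at most $e^{(1+o(1))m}$ points. By (1.3), all of them satisfy $|Aw|\le4$ with probability at least $1-e^{-m}$. The usual net argument then gives
$$|Ax|\le8\|x\|_2\qquad\text{whenever }\|x\|_0\le\lceil N\rceil.\tag{A.1}$$
For general $x$, split it into $\lceil\|x\|_0/N\rceil$ such pieces and use the Cauchy–Schwarz inequality.

*Statement (ii).* The $i$th largest entry of $x$ has magnitude at most $(NF_r(x)/i)^{1/r}N^{-1/2}$. Split $x^{>k}$, in decreasing order, into pieces with $\lceil N\rceil$ entries, numbered $j=0,1,\dots$. Piece $j$ has Euclidean norm at most $2(F_r(x)/(k/N+j))^{1/r}$. Summing these bounds and using (A.1) proves (ii).

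*Statement (iii).* Put $k:=\lceil DN\rceil$ and $u:=e^{-D-2}/3$. In every $k$-dimensional coordinate subspace, take a net of the unit sphere with mesh $u/(16\sqrt{D+2})$. There are at most $e^{(D+o(1))m}$ net points. By (1.3), all of them satisfy $\|Aw\|_1\ge um$ with probability at least $1-e^{-m}$. Since $\|y\|_1\le m|y|$, statement (i) gives
$$\|Ax\|_1\ge\tfrac12um\|x\|_2\qquad\text{whenever }\|x\|_0\le k.$$
For a feasible $x$, apply this to $x-x^{>k}$ and use (A2). We obtain
$$\|x\|_2\le\frac2u\big(\kappa+|Ax^{>k}|\big)+\|x^{>k}\|_2.$$
If $F_p(x)\le D$, the terms involving $x^{>k}$ vanish for $p=0$ and are bounded by (ii) for $p>0$. $\square$

## Appendix B. Proof of Lemma 3.2

We may assume $e\ne0$.

*Statement (i).* Put $e_0:=e$ and $I:=\lceil p^{-1}\log_2L\rceil$. For $j<I$, take an exact step with input $(e_j,\lceil2N\rceil)$, and let $e_{j+1}$ be the remaining residual. By (3.2), $\mathbb E|e_j|^2\le4^{-j}|e|^2$, and hence $\mathbb E|e_j|^p\le2^{-jp}|e|^p$. Step $j$ uses at most $3N$ coefficients of magnitude at most $|e_j|/\sqrt N$. It therefore adds at most $3|e_j|^p$ to $F_p$.

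Let $A'$ consist of the next $4m$ columns, and add the minimum-norm solution $x''$ of $A'x''=e_I$. By [5, Theorem II.13], the $m$th singular value of $A'$ is at least $\sqrt m/2$ with probability at least $1-e^{-m/8}$. On this event $\|x''\|_2\le2|e_I|$, so
$$F_p(x'')\le(4L)^{1-p/2}\big(2|e_I|\big)^p\le8L|e_I|^p.$$
The random variable $3\sum_{j<I}|e_j|^p+8L|e_I|^p$ has mean at most $C|e|^p$. Markov's inequality proves (i).

*Statement (ii).* Rescaling does not change supports, so let $a=1$. Put $r_0:=e$, $\rho_j:=4^{-j}|e|^{1/2}$ and $I:=\lceil\log_2m\rceil$. Given the residual $r_j$, define $e_j$ by soft thresholding:
$$(e_j)_i:=\mathrm{sgn}\big((r_j)_i\big)\,\big(|(r_j)_i|-1+2^{-j}\big)_+.$$
In particular $e_0=e$. For $j<I$, take an exact step with input $(e_j,k_j)$, where $k_j:=\lceil N|e_j|^2/\rho_j^2\rceil$.

By (3.2), $r_{j+1}=r_j-e_j-\tau G^\perp$ with $\tau\le\rho_j$. Since $\|r_j-e_j\|_\infty\le1-2^{-j}$,
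$$|(e_{j+1})_i|\le\big(\rho_j|G_i^\perp|-2^{-j-1}\big)_+.\tag{B.1}$$
Each $G_i^\perp$ is a centered Gaussian variable with variance at most one. The scalar inequality $(|w|-\theta)_+^2\le w^4/\theta^2$ therefore gives $\mathbb E|e_{j+1}|^2\le3\cdot4^{j+1}\rho_j^4$. Consequently,
$$k_0\le N|e|+1,\qquad\mathbb E\,k_{j+1}\le192\cdot4^{-j}N|e|+1.$$
The expected number of selected columns is thus at most $257N|e|+I$.

By (B.1), Chebyshev's inequality and a union bound,
$$\mathbb P(e_I\ne0)\le m\,4^I\rho_{I-1}^2\le16|e|/m.$$
If $e_I=0$, then $\|Ax'-e\|_\infty=\|r_I\|_\infty\le1$. Markov's inequality applied to the number of selected columns completes the proof. $\square$

## Appendix C. The assumptions for the $L_p$-$L_q$ problem

Let $K=\{y:\|y-b\|_q\le\sigma\}$. Write $|y|_q:=m^{-1/q}\|y\|_q$, which is nondecreasing in $q$.

**Deterministic data.** Let $1\le q\le2$, let $b\ne0$ be arbitrary, and let $0\le\sigma\le(1-\theta)\|b\|_q$ with a fixed $\theta>0$. Every $y\in K$ satisfies $|y|\ge|y|_q\ge\theta|b|_q$ and $|y|_1\le2|b|_q$. Rescale $(b,\sigma)$ so that $d_K(0)=1$. Then (A2) holds with $\kappa=2/\theta$. Rescaling does not affect relative accuracy, so Theorem 3.1 covers all such data when $p>0$.

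**Random data.** Let $1\le q\le\infty$. Let the $b_i$ be independent copies of a variable $\xi$, independent of $A$, with $\mathbb E|\xi|^{\min\{q,2\}}<\infty$. Let $\sigma=\sigma_0m^{1/q}$ with $0<\sigma_0<\|\xi\|_{L^q}$. Denote clipping to $[-T,T]$ by $[\cdot]_T$. By the strong law of large numbers, the following hold almost surely for large $m$, with constants depending on $q$, $\sigma_0$ and the law of $\xi$.

- Every $y\in K$ satisfies $|y|_1\le|b|_1+\sigma_0\le C$.
- The set $K$ contains $\bar y+[-\sigma_0/2,\sigma_0/2]^m$ with $|\bar y|\le C$. For $q\ge2$, take $\bar y=b$. For $q<2$, take $\bar y=[b]_T$ with $T$ so large that $\|\xi-[\xi]_T\|_{L^q}<\sigma_0/2$.
- We have $d_K(0)\ge c$. To see this, choose $T$ and a finite $q'\in[1,q]$ with $\|[\xi]_T\|_{L^{q'}}>\sigma_0$. For $y\in K$ we have $|[y]_T-[b]_T|_{q'}\le\sigma_0$, so $|[y]_T|_{q'}$ is bounded away from zero. The entries of $[y]_T$ are bounded by $T$, so $|y|\ge|[y]_T|\ge c$.

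Thus (A2) and (A3) hold conditionally on $b$. This includes Student's $t(2)$ data with $q=1$.
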